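\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[boxruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Claim}[Theorem]{Claim}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\pbd}{\mathcal{PBD}_n}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\dtv}{d_{TV}}
\newcommand{\hP}{\widehat P}
\newcommand{\hQ}{\widehat Q}
\newcommand{\bP}{\bar P}
\newcommand{\bQ}{\bar Q}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\yes}{\textbf{Yes PBD}}
\newcommand{\no}{\textbf{No PBD}}

\title{Testing Poisson Binomial Distributions with a Single Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

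\begin{document}
\maketitle

\begin{abstract}
Acharya and Daskalakis showed that $O(n^{1/4})$ samples suffice to test whether a distribution on $\{0,\ldots,n\}$ is the law of a sum of $n$ independent Bernoulli variables. We give a short, self-contained proof of their theorem, including its dependence on the distance parameter and its running time. The proof needs no learning algorithm, no limit theorem, and no separate treatment of small and large variance. Its strongest tools are Bernstein's inequality and Parseval's identity. A weighted version of the same statistic removes the logarithmic factor from the leading term of the sample complexity.
\end{abstract}

\section{Introduction}

A machine has $n$ components, and each day we are told only how many of them failed. How long must we watch before we can say whether these counts could come from independent failures? Write $\pbd$ for the set of \emph{Poisson Binomial distributions} (PBDs), the laws of sums of $n$ independent Bernoulli variables. The question is then the following.

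\medskip\noindent\textsc{PbdTesting:} The input is $\eps>0$ and independent samples from a distribution $P$ on $\{0,\ldots,n\}$. Answer \yes\ if $P\in\pbd$, and \no\ if $\dtv(P,Q)>\eps$ for every $Q\in\pbd$.

\medskip
A natural plan is to learn one PBD from the samples and then compare $P$ with it. The comparison must tolerate the error made in learning, and arranging this takes detailed information about PBDs. Acharya and Daskalakis~\cite{AD15} carried out this plan. We show that it is easier to estimate the distance from $P$ to all candidates at once.

\begin{Theorem}\label{thm:main}
For all $n,\eps,\delta>0$, \textsc{PbdTesting} can be solved with error probability at most $\delta$ using
\[
O\left(\frac{n^{1/4}\sqrt{\log(1/\eps)}}{\eps^2}+\frac{\log^2(1/\eps)}{\eps^4}\right)\cdot\log(1/\delta)
\]
samples, in time
\[
O\left(\frac{n^{1/4}\sqrt{\log(1/\eps)}}{\eps^2}+(1/\eps)^{O(\log(1/\eps))}\right)\cdot\log(1/\delta).
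\]
\end{Theorem}

This implies the main theorem of~\cite{AD15}, which has the same first terms and the larger second terms $\log^{2.5}(1/\eps)/\eps^6$ and $(1/\eps)^{O(\log^2(1/\eps))}$. Sections~\ref{sec:prelim} and~\ref{sec:test} contain the entire proof.

It is also shown in~\cite{AD15} that $\Omega(n^{1/4}/\eps^2)$ samples are necessary. Section~\ref{sec:tight}, which is not needed for Theorem~\ref{thm:main}, modifies our statistic so that the leading term matches this bound.

\begin{Theorem}\label{thm:tight}
The factor $\sqrt{\log(1/\eps)}$ can be deleted from both bounds of Theorem~\ref{thm:main}, at the cost of replacing $\log^2(1/\eps)/\eps^4$ by $\log^4(1/\eps)/\eps^4$.
\end{Theorem}

\subsection{Related work and our approach}

The tester of~\cite{AD15} starts with the proper learner of Daskalakis, Diakonikolas and Servedio~\cite{DDS12}, which rests on the cover theorem of Daskalakis and Papadimitriou~\cite{DP15}. It then runs one of two tests, depending on the variance. The test for large variance is analyzed through the translated Poisson estimates of R\"ollin~\cite{Rol07} and of Barbour and Lindvall~\cite{BL06}. The general framework of~\cite{CDGR16} also applies to PBDs, but gives a weaker bound.

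The work closest to ours is that of Canonne, Diakonikolas and Stewart~\cite{CDS17}. They use $O(n^{1/4}\log^{1/4}(1/\eps)/\eps^2+\log^2(1/\eps)/\eps^2)$ samples and time $n^{1/4}\tilde O(1/\eps^2)+(1/\eps)^{O(\log\log(1/\eps))}$, so both of their second terms are smaller than ours. Their algorithm handles small variance separately. For large variance, it tests that the Fourier transform of $P$ is sparse and learns the large coefficients. It must then decide whether these coefficients are close to those of a PBD. That step draws on the structure theory of Diakonikolas, Kane and Stewart~\cite{DKS16a,DKS16b}, which supplies covers and a reduction to systems of polynomial inequalities.

\paragraph{Our Approach.}
As in~\cite{DKS16a,CDS17}, we reduce the samples modulo an integer slightly larger than their spread, after which a PBD has only $O(\log(1/\eps))$ significant Fourier coefficients. As in~\cite{CDS17}, we account for the other coefficients of $P$ through its $\ell_2$ norm. Two observations then complete the proof, and each works in the same way at every variance.
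\begin{itemize}
\item In $\|P-Q\|_2^2=\|P\|_2^2-2\langle P,Q\rangle+\|Q\|_2^2$, the only term that needs about $n^{1/4}$ samples is the first, and it does not involve $Q$. One collision count and a few empirical Fourier coefficients therefore estimate the distance to every candidate simultaneously.
\item The candidates can be listed as in a knapsack problem. We round the Bernoulli parameters to a grid, round their multiplicities, and run a dynamic program on the significant Fourier coefficients. This elementary argument (Lemma~\ref{lem:list}) replaces all the learning, covering and approximation theorems above, and it is the main saving.
\end{itemize}

The individual devices have precedents. Collision counting is due to Goldreich and Ron~\cite{GR00}, and our variance bound follows the pattern of~\cite{DGPP16}. Minimizing an estimate of squared distance over a null family appears in~\cite{FL06,BN13}. Parameters are rounded to a grid in~\cite{DP07}. Moving two parameters while fixing their sum goes back to Hoeffding~\cite{Hoe56}; it underlies pipage rounding~\cite{AS04} and is used in~\cite{DKS16b} to merge tiny parameters. Dynamic programs are run on moments in~\cite{DP15}, and on values of the characteristic function by Li and Deshpande~\cite{LD11}. The weights of Section~\ref{sec:tight} are in the spirit of the $\chi^2$ tester of~\cite{ADK15}.

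\section{Preliminaries}\label{sec:prelim}

Logarithms are natural and, as in~\cite{AD15}, truncated below at $1$. We write $L=\log(1/\eps)$. Since a tester for $\eps$ also works for any larger distance, we assume that $\eps$ is below a small absolute constant $\eps_0$. The algorithm uses the constant $c=10^4$ and a large absolute constant $C$. Within the proofs of the lemmas, $O(\cdot)$ hides constants independent of $C$, and $\eps_0$ is chosen after $C$. Arithmetic operations, rounding and elementary functions have unit cost.

\begin{Definition}
Let $Q$ be a distribution on the integers with variance $\sigma^2$, and let $X\sim Q$. The \emph{width} of $Q$ is $\rho=\sqrt{1+\sigma^2}$, and its \emph{Fourier transform} is $\hQ(\theta)=\EE[e^{i\theta X}]$. The \emph{total variation distance} is $\dtv(P,Q)=\frac12\|P-Q\|_1$.
\end{Definition}

A PBD with parameters $p_1,\ldots,p_n$ has mean $\sum p_j$, variance $\sum p_j(1-p_j)$ and transform $\prod(1-p_j+p_je^{i\theta})$, in which every factor has modulus at most $1$. We need three standard estimates.

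\begin{Lemma}\label{lem:basic}
Let $Q$ be a PBD with mean $\mu$ and width $\rho$, and let $X\sim Q$. Then
\begin{itemize}
\item[(a)] $\Pr(|X-\mu|\ge\lambda)\le2\exp\big(-\lambda^2/(2\rho^2+\lambda)\big)$ for $\lambda>0$;
\item[(b)] $|\hQ(\theta)|\le8e^{-\rho^2\theta^2/5}$ for $|\theta|\le\pi$;
\item[(c)] $Q(x)\le6/\rho$ for all $x$.
\end{itemize}
\end{Lemma}
\begin{proof}
Part (a) is a weak form of Bernstein's inequality~\cite[Chapter~2]{BLM13}. For (b),
\[
|1-p+pe^{i\theta}|^2=1-4p(1-p)\sin^2(\theta/2)\le e^{-4p(1-p)\theta^2/\pi^2},
\]
so $|\hQ(\theta)|\le e^{-\sigma^2\theta^2/5}\le e^{\pi^2/5}e^{-\rho^2\theta^2/5}$. For (c), apply (b) in $Q(x)\le\frac1{2\pi}\int_{-\pi}^{\pi}|\hQ(\theta)|\,d\theta$.
\end{proof}

\section{Testing PBDs}\label{sec:test}

The tester is Algorithm~\ref{alg:test}. Its first two samples $x_0,x_1$ give a location $x_0$ and a scale $s=1+|x_0-x_1|$. These determine a window $I$ of $M$ integers and a set $S$ of low frequencies:
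\begin{gather*}
R=\lceil12c(s\sqrt L+L)\rceil,\qquad I=\{x_0-R,\ldots,x_0+R\},\qquad M=2R+1,\\
\Theta=\{2\pi j/M:\ j=-R,\ldots,R\},\qquad S=\{\theta\in\Theta:\ |\theta|\le12c\sqrt L/s\}.
\end{gather*}
Note that $s\le M=O(sL)$. Also $|S|=O(L)$: if $s\le\sqrt L$ then $M=O(L)$, and otherwise $|S|=O(1+M\sqrt L/s)=O(L)$.

\begin{algorithm}[ht]
\caption{\texttt{Minimum Distance Test}}\label{alg:test}
\KwIn{$n$, $\eps$, and independent samples from $P$}
\KwOut{An answer to \textsc{PbdTesting} that is correct with probability at least $0.85$}
Draw $x_0,x_1$ and compute the list $\cQ$ of Lemma~\ref{lem:list}. If it is empty, return \no\;
Set $\ell=\lceil CL^2/\eps^4\rceil$ and $k=\ell+\lceil Cn^{1/4}\sqrt L/\eps^2\rceil$, and draw new samples $X_1,\ldots,X_k$\;
If any of $X_1,\ldots,X_\ell$ lies outside $I$, return \no\;
Compute $Z=M\binom k2^{-1}\big|\{j<j':X_j\equiv X_{j'}\bmod M\}\big|$\;
For $\theta\in S$, compute $\phi(\theta)=\frac1\ell\sum_{j\le\ell}e^{i\theta X_j}$\;
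For $Q\in\cQ$, compute $T(Q)=Z+\sum_{\theta\in S}\big(|\hQ(\theta)|^2-2\,\mathrm{Re}\,[\phi(\theta)\hQ(-\theta)]\big)$\;
Return \yes\ if $\min_{Q\in\cQ}T(Q)\le\eps^2$, and \no\ otherwise\;
\end{algorithm}

For a distribution $Q$ on the integers, let $\bQ$ be its reduction modulo $M$, viewed as a distribution on $I$. Thus $\bQ(x)=\frac1M\sum_{\theta\in\Theta}\hQ(\theta)e^{-i\theta x}$ for $x\in I$. The statistic $T(Q)$ estimates $D(Q):=M\|\bP-\bQ\|_2^2$. By Cauchy--Schwarz and Parseval,
\begin{equation}\label{eq:D}
\|\bP-\bQ\|_1^2\ \le\ D(Q)\ =\ \sum_{\theta\in\Theta}|\hP(\theta)-\hQ(\theta)|^2 .
\end{equation}

\subsection{Location and scale}

Call a distribution \emph{$r$-plausible} if it belongs to $\pbd$ and its mean and width satisfy
\[
|\mu-x_0|\le rs\qquad\text{and}\qquad s/r\le\rho\le rs .
\]

\begin{Claim}\label{clm:locate}
If $P\in\pbd$, then $P$ is $c$-plausible with probability at least $0.96$.
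\end{Claim}
\begin{proof}
By Chebyshev's inequality, with probability at least $0.98$ both samples are within $10\rho$ of $\mu$, and then $s\le21\rho$. Given $x_0$, at most $\rho/500$ values of $x_1$ make $s<\rho/1000$. By Lemma~\ref{lem:basic}(c) their total probability is at most $0.012$. Outside these two bad events, $\rho\le1000s$ and $|\mu-x_0|\le10\rho\le cs$.
\end{proof}

From now on $x_0$ and $s$ are fixed.

\begin{Claim}\label{clm:plausible}
Every $2c$-plausible $Q$ satisfies
\[
Q(I)\ge1-2\eps^5,\qquad \max_x\bQ(x)=O(1/s),\qquad \sum_{\theta\in\Theta\setminus S}|\hQ(\theta)|=O(L\eps^3).
\]
\end{Claim}
\begin{proof}
Points outside $I$ are at distance at least $\lambda=5\rho\sqrt L+10L$ from $\mu$. Since $\lambda^2/(2\rho^2+\lambda)\ge\min\{\lambda^2/(4\rho^2),\lambda/2\}\ge5L$, Lemma~\ref{lem:basic}(a) gives the first bound. Comparison with an integral gives
\[
\sum_{\theta\in\Theta}e^{-\rho^2\theta^2/10}=O(1+M/\rho)=O(M/s).
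\]
The second bound follows from this, Lemma~\ref{lem:basic}(b) and $\bQ(x)\le\frac1M\sum_\Theta|\hQ(\theta)|$. For the third, $\theta\in\Theta\setminus S$ implies $\rho^2\theta^2\ge36L$, so $|\hQ(\theta)|\le8\eps^3e^{-\rho^2\theta^2/10}$. Now sum, using $M/s=O(L)$.
\end{proof}

\subsection{The list of candidates}

\begin{Lemma}\label{lem:list}
In time $(1/\eps)^{O(L)}\log n$ one can compute a list $\cQ$ of $2c$-plausible distributions, together with their transforms on $S$, with the following property. For every $c$-plausible $P$, some $Q\in\cQ$ satisfies $|\hP(\theta)-\hQ(\theta)|=O(L\eps^2)$ for all $\theta\in S$.
\end{Lemma}
\begin{proof}
Let $N=2\lceil\eps^{-4}\rceil$, $b=\lceil s^2/N^2\rceil$ and $u=\lceil s/N\rceil$. The candidates are shifted sums of independent Binomials,
\begin{equation}\label{eq:form}
t+\sum_{a=1}^{N-1}\Bin(bm_a,\,a/N),\qquad t,m_a\in\mathbb Z_{\ge0},\quad u\mid t,\quad t+b\sum_am_a\le n .
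\end{equation}
All of these belong to $\pbd$. Steps 1 and 2 bring a $c$-plausible $P$, with variance $\sigma^2\le c^2s^2$, into this form. Only Step 3 is executed by the algorithm.

\medskip\noindent\textbf{Step 1: Rounding the parameters.}
Call the multiples of $1/N$ the \emph{grid}; it contains $1/2$. Take two parameters $p,p'$ that are off the grid and on the same side of $1/2$. Move them apart, keeping $p+p'$ fixed, until one reaches the grid. The pair contributes the factor
\[
1+(p+p')(e^{i\theta}-1)+pp'(e^{i\theta}-1)^2
\]
to the transform. So if the move lowers $pp'$ by $\eta$, then the mean is unchanged, the variance drops by $2\eta$, and the transform moves by at most $\eta\theta^2$.

Repeat while such a pair exists. Each parameter $p_j$ ends at a value $q_j$ with $|q_j-p_j|\le1/N$. The parameters below $1/2$ keep their sum, so their contribution to the variance drops by
\[
\sum(q_j^2-p_j^2)\le\frac1N\sum(q_j+p_j)=\frac2N\sum p_j\le\frac4N\sum p_j(1-p_j).
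\]
The parameters above $1/2$ are symmetric. Hence the variance drops by at most $4\sigma^2/N$ in total, and the transform moves by at most $2\sigma^2\theta^2/N$, which is $O(L/N)$ on $S$. At most two parameters remain off the grid. Rounding them changes the mean, the variance and the transform by $O(1/N)$.

\medskip\noindent\textbf{Step 2: Rounding the multiplicities.}
For each $0<a<N$, set aside at most $b-1$ of the variables with parameter $a/N$, so that the number left is a multiple $bm_a$ of $b$. Also set aside all variables with parameter $0$ or $1$. The sum $Y$ of the variables set aside has $\Var(Y)\le N(b-1)\le s^2/N$.

Replace $Y$ by the constant $t$ obtained by rounding an integer median of $Y$ down to a multiple of $u$. Since $t$ is at most the number of variables set aside, the result has the form~\eqref{eq:form}. A median minimizes the mean absolute deviation, so
\[
\EE|Y-t|\le\sqrt{\Var(Y)}+(u-1)\le2s/\sqrt N .
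\]
The replacement changes the mean by at most $\EE|Y-t|$, the variance by $\Var(Y)$, and the transform by at most $|\theta|\,\EE|Y-t|$, which is $O(\sqrt{L/N})$ on $S$.

Together, the two steps change the mean by $O(\eps^2s)$, the variance by $O(\eps^4s^2)$, and the transform on $S$ by $O(L\eps^2)$. In particular the result is $2c$-plausible. Its variance is at least $bm_a/(2N)$ and at most $4c^2s^2$, so $m_a\le8c^2N^3$ for every $a$.

\medskip\noindent\textbf{Step 3: The dynamic program.}
Consider integer vectors $(m_1,\ldots,m_j)$ with $j<N$ and entries in $[0,8c^2N^3]$. The \emph{signature} of such a vector consists of
\begin{itemize}
\item the three integers $\sum m_a$, $\sum am_a$ and $\sum a^2m_a$;
\item the transform of $\sum_{a\le j}\Bin(bm_a,a/N)$ on $S$, with real and imaginary parts rounded down to multiples of $1/N^2$.
\end{itemize}
There are $N^{O(|S|)}=(1/\eps)^{O(L)}$ signatures. Start from the empty vector. For $j=1,\ldots,N-1$, extend every kept vector of length $j-1$ by every value of $m_j$, and keep one extension for each signature that occurs.

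For every vector of length $j$, some kept vector has the same three integers and a transform within $2j/N^2$ of its transform on $S$. This follows by induction on $j$. Appending the same $m_j$ to two vectors multiplies both transforms by the same number of modulus at most $1$, and passing to a vector with the same signature costs at most $2/N^2$.

Finally, for each kept vector of length $N-1$, put in $\cQ$ every $2c$-plausible distribution of the form~\eqref{eq:form} with these $m_a$. The condition on the mean leaves $O(1+s/u)=O(N)$ values of $t$ to try. The three integers determine the number of variables, the mean and the variance of the Binomial part, and hence determine which $t$ are allowed. So the distribution from Step 2 has a counterpart in $\cQ$ with the same $t$, whose transform differs from its own by at most $2/N$ on $S$. Computing powers by repeated squaring gives the stated time.
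\end{proof}

\subsection{The $\ell_2^2$ estimator}

\begin{Lemma}\label{lem:estimate}
Let $P$ be arbitrary, let $\cQ$ be nonempty, and put $\Delta=\min_{Q\in\cQ}D(Q)$. With probability at least $0.9$,
\[
\Big|\min_{Q\in\cQ}T(Q)-\Delta\Big|\le\frac{\Delta+\eps^2}4 .
\]
\end{Lemma}
\begin{proof}
We have $\EE Z=M\|\bP\|_2^2=\sum_\Theta|\hP(\theta)|^2$. Expand the squares in~\eqref{eq:D}, and bound the terms involving $\hQ$ outside $S$ by Claim~\ref{clm:plausible}. For every $Q\in\cQ$ this gives
\begin{equation}\label{eq:error}
|T(Q)-D(Q)|\le|Z-\EE Z|+2\sum_{\theta\in S}|\phi(\theta)-\hP(\theta)|+O(L\eps^3).
\end{equation}
The right side does not depend on $Q$, so it also bounds the difference of the two minima. By Markov's inequality, it suffices to show that its expectation is at most $(\Delta+\eps^2)/40$. The middle term has expectation at most $2|S|/\sqrt\ell=O(\eps^2/\sqrt C)$. For large $C$ and small $\eps_0$, it therefore remains to prove
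\begin{equation}\label{eq:var}
\Var(Z)=O\big((\Delta+\eps^2)^2/C\big).
\end{equation}

The variable $Z/M$ is an average of $\binom k2$ indicators, each of variance at most $\|\bP\|_2^2$. Indicators with no common sample are independent. There are $k(k-1)(k-2)$ ordered pairs with exactly one common sample, each of covariance at most $\|\bP\|_3^3$. Hence
\begin{equation}\label{eq:collisions}
\Var(Z)\le\frac{4M^2}{k^2}\|\bP\|_2^2+\frac{4M^2}k\|\bP\|_3^3 .
\end{equation}
Let $Q$ attain $\Delta$. Then $\|\bP-\bQ\|_3\le\|\bP-\bQ\|_2=\sqrt{\Delta/M}$, while Claim~\ref{clm:plausible} gives $\|\bQ\|_2^2=O(1/s)$ and $\|\bQ\|_3^3=O(1/s^2)$. By the triangle inequality,
\[
\Var(Z)=O\left(\frac{M^2}{sk^2}+\frac{M\Delta}{k^2}+\frac{M^2}{s^2k}+\frac{\sqrt M\,\Delta^{3/2}}k\right).
\]
Since $Q$ is $2c$-plausible, $s=O(\sqrt n)$. The choice of $k$ thus gives
\begin{equation}\label{eq:sizes}
M\le\frac{M^2}s=O(\sqrt n\,L+L^2)=O\Big(\frac{k^2\eps^4}{C^2}\Big),\qquad \frac{M^2}{s^2}=O(L^2)=O\Big(\frac{k\eps^4}C\Big).
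\end{equation}
Therefore $\Var(Z)=O\big((\eps^4+\eps^4\Delta+\eps^2\Delta^{3/2})/C\big)$, which implies~\eqref{eq:var}.
\end{proof}

\subsection{Correctness and complexity of the overall algorithm}\label{sec:finish}

Suppose that $P\in\pbd$. With probability at least $0.96$ it is $c$-plausible. In that case $\cQ$ is nonempty, and line~3 rejects with probability at most $2\ell\eps^5\le0.01$. Using Lemma~\ref{lem:list} on $S$ and Claim~\ref{clm:plausible} outside $S$, we get from~\eqref{eq:D} that
\[
\Delta\le|S|\cdot O(L^2\eps^4)+O(L\eps^3)=O(L\eps^3).
\]
So $\Delta\le\eps^2/2$, and the event of Lemma~\ref{lem:estimate} implies $\min T(Q)\le7\eps^2/8$. The algorithm accepts with probability at least $0.85$.

Suppose instead that $\dtv(P,Q)>\eps$ for all $Q\in\pbd$. We may assume that $\cQ$ is nonempty. If $P(I)<1-\eps/10$, then line~3 rejects with probability at least $1-e^{-\ell\eps/10}\ge0.9$. Otherwise $\|P-\bP\|_1=2(1-P(I))\le\eps/5$. Likewise $\|Q-\bQ\|_1\le4\eps^5$ for every $Q\in\cQ$, so
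\[
\|\bP-\bQ\|_1\ge2\eps-\eps/5-4\eps^5\ge3\eps/2 .
\]
By~\eqref{eq:D}, $\Delta\ge2\eps^2$, and the event of Lemma~\ref{lem:estimate} implies $\min T(Q)\ge5\eps^2/4$. The algorithm rejects with probability at least $0.9$.

The algorithm uses at most $k+2$ samples. If it passes line~1, then $M=O(k^2)$ by~\eqref{eq:sizes}, so radix sorting the residues in base $k$ computes $Z$ in time $O(k)$. All other work takes time $(1/\eps)^{O(L)}\log n$, which is at most $(1/\eps)^{O(L)}+\log^2n$ by the inequality $xy\le x^2+y^2$. A majority vote over $O(\log(1/\delta))$ independent runs has error probability at most $\delta$. This proves Theorem~\ref{thm:main}.\qed

\section{Matching the Lower Bound}\label{sec:tight}

We now prove Theorem~\ref{thm:tight}. The factor $\sqrt L$ arose because~\eqref{eq:D} gives every point of $I$ the same weight $M$. We use instead the $M$-periodic weight
\[
W(x)=3s+\frac{3M^2}s\sin^2\frac{\pi(x-x_0)}M .
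\]
Sums without an index run over $x\in I$. With $y=x-x_0$, we have $W\ge3(s+4y^2/s)$ on $I$ and $W\le3(s+\pi^2y^2/s)$ on $\mathbb Z$. If $Q$ is $2c$-plausible and $X\sim Q$, integrating Lemma~\ref{lem:basic}(a) gives $\EE(X-x_0)^4=O(s^4)$. Consequently
\begin{equation}\label{eq:W}
\sum\frac1W\le\frac{1+\pi/2}3<1,\qquad \sum W^2\bQ=\EE[W(X)^2]=O(s^2),\qquad \max W=O(LM)=O(L^2s).
\end{equation}
Define $D'(Q)=\sum W(\bP-\bQ)^2$ and $\Delta'=\min_{Q\in\cQ}D'(Q)$. By~\eqref{eq:W} and Cauchy--Schwarz,
\begin{equation}\label{eq:Dprime}
\|\bP-\bQ\|_1^2\le D'(Q)\le O(L)\cdot D(Q).
\end{equation}

Let $\tQ(x)=\frac1M\sum_{\theta\in S}\hQ(\theta)e^{-i\theta x}$, which is real because $S=-S$. Run Algorithm~\ref{alg:test} with $\ell=\lceil CL^4/\eps^4\rceil$, with $k=\ell+\lceil Cn^{1/4}/\eps^2\rceil$, and with $Z$ and $T$ replaced by
\[
Z'=\binom k2^{-1}\sum_{\substack{j<j'\\X_j\equiv X_{j'}\bmod M}}W(X_j),\qquad
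T'(Q)=Z'-\frac2\ell\sum_{j\le\ell}W(X_j)\tQ(X_j)+\sum W\tQ^2 .
\]

\begin{Lemma}\label{lem:weighted}
Lemma~\ref{lem:estimate} holds with $T'$ and $\Delta'$ in place of $T$ and $\Delta$.
\end{Lemma}
\begin{proof}
We have $\EE T'(Q)=\sum W(\bP-\tQ)^2$. Claim~\ref{clm:plausible} gives $|\tQ-\bQ|=O(L\eps^3/M)$ on $I$, so
\[
|\EE T'(Q)-D'(Q)|\le\sum W\,|\tQ-\bQ|\,|2\bP-\bQ-\tQ|=O(L^2\eps^3).
\]
The weight $W$ is a linear combination of $1$ and $e^{\pm2\pi ix/M}$ with coefficients $O(LM)$. Thus $W\tQ$ is a combination, with coefficients $O(L)$, of the functions $e^{i\theta x}$ for $\theta\in S'=S+\{0,\pm2\pi/M\}$. In place of~\eqref{eq:error} we obtain
\[
|T'(Q)-D'(Q)|\le|Z'-\EE Z'|+O(L)\sum_{\theta\in S'}|\phi(\theta)-\hP(\theta)|+O(L^2\eps^3).
\]
The middle term has expectation $O(L^2/\sqrt\ell)=O(\eps^2/\sqrt C)$. As before, it remains to prove~\eqref{eq:var} for $Z'$ and $\Delta'$.

The count that gave~\eqref{eq:collisions} gives $\Var(Z')\le\frac4{k^2}\sum W^2\bP^2+\frac4k\sum W^2\bP^3$. Let $Q$ attain $\Delta'$ and put $h=|\bP-\bQ|$, so that $\sum Wh^2=\Delta'$. By~\eqref{eq:W} and $\max\bQ=O(1/s)$,
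\begin{align*}
\sum W^2\bQ^2&=O(s), & \sum W^2h^2&\le(\max W)\,\Delta'=O(L^2s\Delta'),\\
\sum W^2\bQ^3&=O(1), & \sum W^2h^3&\le\sqrt{\max W}\,\sum(Wh^2)^{3/2}=O\big(L\sqrt s\,(\Delta')^{3/2}\big).
\end{align*}
Now use $\bP\le\bQ+h$, together with $\sqrt s/k=O(\eps^2/C)$, $1/k\le\eps^4/C$ and $L\eps\le1$. This yields
\[
\Var(Z')=O\big((\eps^4+\eps^2\Delta'+\eps(\Delta')^{3/2})/C\big)=O\big((\Delta'+\eps^2)^2/C\big).\qedhere
\]
\end{proof}

The argument of Section~\ref{sec:finish} now applies. We still have $2\ell\eps^5\le0.01$, and~\eqref{eq:Dprime} gives $\Delta'=O(L^2\eps^3)\le\eps^2/2$ in the first case and $\Delta'\ge2\eps^2$ in the second. Since $M=O(\sqrt n\,L)=O(k^3)$, radix sorting computes $Z'$ in time $O(k)$. Given $\phi$ on $S'$, the other two terms of $T'(Q)$ take time $L^{O(1)}$: expand them in exponentials, and use that $\sum_{x\in I}e^{2\pi ijx/M}$ equals $M$ if $M\mid j$ and $0$ otherwise. This proves Theorem~\ref{thm:tight}.\qed

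\medskip
For small $\eps$, constant $\delta$ and $n\ge\eps^{-9}$, the first term dominates. Combined with the lower bound of~\cite{AD15}, Theorem~\ref{thm:tight} shows that in this range the sample complexity of \textsc{PbdTesting} is $n^{1/4}/\eps^2$ up to a constant factor.

\end{document}
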